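\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniform Recovery of Strongly Decaying Signals by Orthogonal Matching
Pursuit: $(1+o(1))K$ Measurements Suffice at Nearly Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) reconstructs a $K$-sparse signal $x\in\R^n$
from $y=Ax$, $A\in\R^{m\times n}$, one index at a time. For fixed $\alpha>1$ and
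$\ln n=o(K)$, a bound of Wen, Zhang and Yu shows that $(1+o(1))K$ Gaussian
measurements recover a \emph{given} $\alpha$-strongly-decaying signal with high
probability. We ask whether one matrix of this size can serve \emph{all} such
signals. The known uniform guarantees need order $K\ln(n/K)$ rows. We prove that
the answer is yes when $K\to\infty$ and $n/K=(\ln K)^{o(1)}$, and so in
particular at every fixed ratio $K/n$. This is asymptotically optimal among all
matrices and decoders. More generally, let $g=\ln K/\ln(en/K)$ exceed an absolute
constant. We construct a matrix with unit-norm columns and
$K+O(K\ln(en/K)/\ln g)$ rows for which OMP recovers, within $K$ iterations, every
$K$-sparse signal whose subvectors $z$ all satisfy $\|z\|_1^2\le g\|z\|_2^2$. The
matrix is a sparse block without short cycles, stacked on a dense block of small
weight. Gaussian matrices cannot achieve this. For fixed $\alpha$, as $K$ and
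$n/K$ tend to infinity, we show that they have a sharp uniform threshold
$c_\alpha K\ln(n/K)$, with $c_\alpha\ge1/\ln(1+\sqrt2)$.
\end{abstract}

\section{Introduction}

A basic task in compressed sensing is to find a $K$-sparse signal $x\in\R^n$ from
the noiseless observations
\begin{equation}\label{e:model}
y=Ax,\qquad A\in\R^{m\times n}.
\end{equation}
Orthogonal matching pursuit (OMP) \cite{PRK} starts from $S=\emptyset$. Each
iteration forms the residual $r=P_S^\perp y$ and adds to $S$ an index $i$ that
maximizes $|\ip{A_i}{r}|$. The output is the least squares fit on the final set
$S$. Throughout, we say that OMP \emph{recovers} a signal $x$ with support $\Omega$
if, however ties are broken, its first $|\Omega|$ iterations select exactly
$\Omega$ and return $x$.

For a given $x$ and a Gaussian matrix, Tropp and Gilbert \cite{TG} proved that
$O(K\ln n)$ measurements are enough. Fletcher and Rangan \cite{FR} sharpened this
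to $(2+o(1))K\ln(n-K)$. Far fewer are needed when the nonzero entries differ
greatly in size. Two classes of such signals have been studied.

\begin{definition}[\cite{DW,WZLLT,WZY}]\label{d:classes}
For $\alpha>1$, let $\cD_\alpha$ be the set of $K$-sparse
\emph{$\alpha$-strongly-decaying} signals: when the nonzero magnitudes are sorted
in decreasing order, each is at least $\alpha$ times the next. For $\phi>1$, let
$\cX_\phi$ be the set of $K$-sparse signals such that
\begin{equation}\label{e:disp}
\|x_T\|_1^2\le\phi\,\|x_T\|_2^2\quad\text{for every }T\subseteq\Omega .
\end{equation}
\end{definition}

The number $\phi$ is the value at $K$ of the disparity function in \cite{WZY}. By
\cite[Lemma 1]{WZY}, $\cD_\alpha\subseteq\cX_\phi$ for
$\phi=(\alpha+1)/(\alpha-1)$. Wen, Zhang and Yu \cite[Corollary 6]{WZY} showed that
\begin{equation}\label{e:wzy}
m=\Big(\sqrt K+4\sqrt{\tfrac{\alpha+1}{\alpha-1}\ln(n/\zeta)}\Big)^2
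\end{equation}
Gaussian measurements recover a given $x\in\cD_\alpha$ with probability at least
$1-\zeta$. For fixed $\alpha,\zeta$ and $\ln n=o(K)$ this is $(1+o(1))K$, so the
leading term cannot be lowered. What remains open to improvement is the
quantifier, since in \eqref{e:wzy} the signal is fixed before the matrix is drawn.

The known \emph{uniform} guarantees, in which one matrix serves the whole class,
are much more expensive. Davenport and Wakin \cite{DW} treated $\cD_\alpha$ for
large $\alpha$ by means of the restricted isometry property (RIP). The best result
we know is that of Wen, Zhou, Liu, Lai and Tang \cite[Theorem 1]{WZLLT}: OMP
recovers all of $\cX_\phi$ if $\delta_{K+1}<1/\sqrt{\phi+1}$. Random matrices meet
this condition with $O(\phi K\ln(en/K))$ rows. Coherence conditions require
coherence below $1/K$ however fast the decay is \cite{HDS}. With extra iterations,
$O(K\ln(en/K))$ rows suffice for all sparse signals \cite{Zhang}, but an argument
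resting on the RIP cannot go below this order \cite[Chapter 10]{FouR}. On the
negative side, Rauhut \cite{Rauhut} studied the failure of uniform recovery of
unrestricted sparse signals by greedy methods with random matrices.

This paper determines how far \eqref{e:wzy} can be made uniform when the sparsity
is close to linear. The contributions are as follows.
\begin{enumerate}
\item Let $g=\ln K/\ln(en/K)$ be sufficiently large. We construct a matrix with at
most $K+201K\ln(en/K)/\ln g$ rows for which OMP recovers all of $\cX_g$
(Theorem~\ref{t:main}).
\item Fix $\alpha>1$ and let $K\to\infty$. If $n/K=(\ln K)^{o(1)}$, the least
number of rows that allows OMP to recover all of $\cD_\alpha$ is $(1+o(1))K$
(Corollary~\ref{c:opt}). If $n/K\to\infty$ and $n=K^{1+o(1)}$, it is
$o(K\ln(n/K))$ (Corollary~\ref{c:wide}).
\item For Gaussian matrices, with $K$ and $n/K$ tending to infinity, we find the
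sharp uniform threshold for each fixed $\alpha>1$ and each fixed integer
$\phi\ge2$ (Theorem~\ref{t:gauss}). It is a constant times $K\ln(n/K)$, so the
change of matrix in 1) is necessary.
\end{enumerate}

Designed matrices have reached about $K$ measurements before, through spatial
coupling \cite{KMSSZ,DJM}. Those results concern message passing and random
signals with a known distribution. Here the decoder is unmodified OMP, and the
signal may be chosen after the matrix. The price is condition \eqref{e:disp}, which
in our range of $\phi$ excludes flat signals with $K$ nonzero entries.

Section~\ref{s:main} states the results and Section~\ref{s:proofs} proves them.
Section~\ref{s:con} lists open problems. The lemmas are proved in the appendices.

\emph{Notation:} $A_i$ is the $i$-th column of $A$, and $A_S$ consists of the
columns indexed by $S$. The orthogonal projection onto their span is $P_S$, and
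$P_S^\perp=I-P_S$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere.
We write $e_i$ for the $i$-th unit vector and $a_+=\max\{a,0\}$.

\section{Main Results}\label{s:main}

\subsection{Uniform recovery with a designed matrix}

\begin{theorem}\label{t:main}
There is an absolute constant $g_0$ with the following property. Let $n\ge K$ and
suppose that
\begin{equation}\label{e:g}
g:=\frac{\ln K}{\ln(en/K)}\ge g_0 .
\end{equation}
Then there is a matrix $A\in\R^{m\times n}$ with unit-norm columns and
\begin{equation}\label{e:m}
m\le K+\frac{201\,K\ln(en/K)}{\ln g}
\end{equation}
for which OMP recovers every $x\in\cX_g$. Moreover, any $K$ columns of $A$ have
smallest singular value at least $g^{-3/4}/2$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{ss:main}.
\end{IEEEproof}

For a class $\cC$ of signals, let $m^*(\cC)$ be the least number of rows of a
matrix for which OMP recovers every member of $\cC$.

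\begin{corollary}\label{c:opt}
Let $K\to\infty$ with $K\le n\le K(\ln K)^{o(1)}$. Then
$m^*(\cD_\alpha)=(1+o(1))K$ for every fixed $\alpha>1$, and
$m^*(\cX_\phi)=(1+o(1))K$ whenever $1<\phi\le\ln K/\ln\ln K$.
\end{corollary}
\begin{IEEEproof}
Here $\ln(en/K)=o(\ln\ln K)$. Hence eventually $g\ge\ln K/\ln\ln K$, both classes
lie in $\cX_g$, and the last term of \eqref{e:m} is $o(K)$. Conversely, each class
contains a nonempty open subset of a $K$-dimensional subspace. A linear map that is
injective on such a set has rank at least $K$.
\end{IEEEproof}

The lower bound in this proof holds for every decoder. In a wider range of $n$ we
still have $g\to\infty$, and Theorem~\ref{t:main} immediately gives the following.

\begin{corollary}\label{c:wide}
Fix $\alpha>1$ and $\phi>1$. If $K\to\infty$, $n/K\to\infty$ and $n=K^{1+o(1)}$,
then $m^*(\cD_\alpha)$ and $m^*(\cX_\phi)$ are $o(K\ln(n/K))$.
\end{corollary}

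\begin{remark}
We make three comments on these results.
\begin{enumerate}
\item The leading constant in Corollary~\ref{c:opt} depends neither on $\alpha$ nor
on $n/K$. Both the factor $\phi$ and the logarithm in the bound derived from
\cite{WZLLT} have disappeared.
\item Basis pursuit has no such guarantee with any matrix. Its success depends only
on the signed support, so if it recovers all of $\cD_\alpha$, it recovers all
$K$-sparse signals. This requires $m\ge\min\{2K,n\}$, and also $m$ of order at least
$K\ln(n/K)$ \cite[Theorems 2.13 and 10.11]{FouR}.
\item The construction is randomized, takes polynomial time, and succeeds with
probability tending to one as $g\to\infty$. The constant $g_0$ given by the proof
is very large. The theorem therefore describes an asymptotic limit, and we report
no simulations.
\end{enumerate}
\end{remark}

\subsection{Necessary number of Gaussian measurements}

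For a nonzero vector $z$, define
\begin{equation}\label{e:theta}
\theta(z)=\frac1{\|z\|_2}\min_{\tau\ge0}
\Big(\tau^2+\sum_i(|z_i|-\tau)_+^2\Big)^{1/2}.
\end{equation}
For $\cC=\cX_\phi$ or $\cC=\cD_\alpha$, let $\theta_*$ be the infimum of $\theta(z)$
over the nonzero vectors, of any finite length and sparsity, that satisfy the
condition defining $\cC$. It depends only on $\phi$ or $\alpha$.

\begin{lemma}\label{l:theta}
For $\cX_\phi$ with an integer $\phi\ge2$, we have $\theta_*=1/\sqrt{\phi+1}$. For
$\cD_\alpha$, we have
$(1-\alpha^{-2})/2\le\theta_*^2\le\min\{1/2,\,1-\alpha^{-2}\}$, with equality on
the left if $\alpha\ge2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:theta}.
\end{IEEEproof}

\begin{theorem}\label{t:gauss}
Let $\cC=\cD_\alpha$ with $\alpha>1$ fixed, or $\cC=\cX_\phi$ with a fixed integer
$\phi\ge2$. Let $A$ have i.i.d.\ $\mathcal N(0,1/m)$ entries, let $K\to\infty$ and
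$n/K\to\infty$, and put
\[
m_{\mathrm G}=\frac{K\ln(n/K)}{\artanh\theta_*}.
\]
For fixed $\epsilon\in(0,1)$, the probability that OMP recovers every $x\in\cC$
tends to $1$ if $m\ge(1+\epsilon)m_{\mathrm G}$, and to $0$ if
$m\le(1-\epsilon)m_{\mathrm G}$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{ss:gauss}.
\end{IEEEproof}

\begin{remark}
The constant $c_\alpha=1/\artanh\theta_*$ is about $1.403$ for $\alpha=2$. It tends
to $1/\ln(1+\sqrt2)\approx1.135$ as $\alpha\to\infty$, and has order
$(\alpha-1)^{-1/2}$ as $\alpha\to1$. In the range of Corollary~\ref{c:wide},
Gaussian matrices thus need more rows than the best matrix by an unbounded factor.
\end{remark}

\section{Proofs}\label{s:proofs}

The matrix in Theorem~\ref{t:main} is a scalar multiple of
\begin{equation}\label{e:A}
A=\begin{bmatrix}B\\ \sqrt\lambda\,\Psi\end{bmatrix},
\end{equation}
where $B$ is sparse with $K+t$ rows, $\Psi$ is dense with $t$ rows, and $\lambda$
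is small. We compare $A$ with the ideal matrix obtained by replacing $\Psi$ with the
$n\times n$ identity. Its Gram matrix is
\[
H=B^\top B+\lambda I,
\]
and we write $\ip uv_H=u^\top Hv$ and $\|u\|_H^2=\ip uu_H$. When $B$ has no short
cycles, the columns of the ideal matrix stay nearly orthogonal after \emph{any} set
of other columns is projected out. The identity can then be replaced by a short
matrix $\Psi$, because the only $K$-sparse vectors on which $B$ is small are those
of small $\ell_1$ norm.

Several ingredients have precedents. Graphs of large girth were used in compressed
sensing in \cite{DSV}. Approximate null vectors of sparse matrices that live on
trees were exhibited in \cite{GMM}. The proof of Lemma~\ref{l:sparse} combines the
small-ball method of \cite{RV} with the random rounding of \cite{Liv}, and the
decay in Lemma~\ref{l:tree} is an estimate of Combes--Thomas type \cite{CT}.

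\subsection{Useful lemmas}\label{ss:lemmas}

Put $L=\ln(en/K)\ge1$ and
\begin{equation}\label{e:par}
\lambda=g^{-3/2},\quad \sigma=g^{-1/10},\quad
k=\Big\lceil\frac{\lambda K}{\sigma^2}\Big\rceil=\lceil g^{-13/10}K\rceil,\quad
h=\lceil g^{4/5}\rceil,\quad t=\Big\lceil\frac{100KL}{\ln g}\Big\rceil .
\end{equation}
In Lemmas~\ref{l:sparse}--\ref{l:tree}, their proofs, and Section~\ref{ss:main}, we
assume that $g$ is sufficiently large and that $K+2t\le n$. There the symbols $O$
and $o$ refer to $g\to\infty$, uniformly in $n$ and $K$. Since $\ln K=gL$, we have
$K\ge e^g$ and $n\le K^2$. The \emph{graph} of a matrix is the bipartite graph on
its rows and columns whose edges are the nonzero entries.

\begin{lemma}\label{l:sparse}
There is a matrix $B\in\R^{(K+t)\times n}$ with the following properties.
\begin{enumerate}
\item[(a)] Its columns have unit norm, and $B_{ai}^2\le2g^{-8}$ for all $a,i$.
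\item[(b)] For each column $j$, the vertices within distance $4h+3$ of $j$ induce a
tree with at most $K^{1/10}$ vertices.
\item[(c)] Every $K$-sparse $x$ satisfies $\sqrt{\lambda/k}\,\|x\|_1\le2\|x\|_H$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:sparse}.
\end{IEEEproof}

The dense block needs only standard properties. Let
$N(x)=\|x\|_2+\|x\|_1/\sqrt k$.

\begin{lemma}\label{l:dense}
There is a matrix $\Psi\in\R^{t\times n}$ with unit-norm columns such that
$F=\Psi^\top\Psi-I$ satisfies $\max_{i,j}|F_{ij}|\le K^{-1/3}$ and
\begin{equation}\label{e:F}
|u^\top Fv|\le\delta N(u)N(v)\quad\text{for all }u,v\in\R^n,
\qquad\text{where }\delta^2=O(g^{-13/10}\ln^2g).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:dense}.
\end{IEEEproof}

The next lemma is the main step. For a set $S$ of columns and $j\notin S$, let
$p^{j,S}$ minimize $\|p\|_H$ among the vectors supported on $S\cup\{j\}$ with
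$p_j=1$. Among these vectors it is characterized by $(Hp)_S=0$. Comparison with
$e_j$ gives
\begin{equation}\label{e:pnorm}
\lambda\|p^{j,S}\|_2^2\le\|p^{j,S}\|_H^2\le1+\lambda\le2 .
\end{equation}

\begin{lemma}\label{l:tree}
Let $B$ satisfy (a) and (b) of Lemma~\ref{l:sparse}. For every $S$ and every
$j\notin S$, the vector $p=p^{j,S}$ has the following properties.
\begin{enumerate}
\item[(a)] There is a set $J$ with $|J|\le K^{1/10}$ and $\|p-p_J\|_2\le g^{-10}$.
\item[(b)] $|p_i|\le g^{-3}$ for every $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:tree}.
\end{IEEEproof}

The last lemma is used for the lower bound in Theorem~\ref{t:gauss}. It says that a
suitable signal can dictate the first selections of OMP.

\begin{lemma}\label{l:prefix}
Let $\cC$ be $\cX_\phi$ or $\cD_\alpha$, and let $A$ be any matrix for which OMP
recovers all of $\cC$. Let $0\ne z\in\cC$, and let $S$ be disjoint from $\supp z$
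with $|S|+|\supp z|\le K$. Then some $x\in\cC$ has support $S\cup\supp z$, equals
$z$ outside $S$, and makes OMP select $S$ in its first $|S|$ iterations.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:prefix}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}

\begin{IEEEproof}
The number $K+2t$ is at most the right-hand side of \eqref{e:m}. If $K+2t>n$, the
identity matrix proves the theorem. Otherwise define $A$ by \eqref{e:A}, with $B$
and $\Psi$ from Lemmas~\ref{l:sparse} and \ref{l:dense}. All its columns have norm
$\sqrt{1+\lambda}$. Dividing by this number does not affect OMP, so we work with
\eqref{e:A}, for which $A^\top A=H+\lambda F$.

\emph{Step 1: comparison with $H$.} By Lemma~\ref{l:sparse}(c),
$\sqrt\lambda N(u)\le3\|u\|_H$ for $K$-sparse $u$. With $\eta=9\delta$,
\eqref{e:F} gives
\begin{equation}\label{e:comp}
|\ip{Au}{Av}-\ip uv_H|\le\eta\|u\|_H\|v\|_H\quad\text{for $K$-sparse }u,v,
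\qquad\eta^2=o(g^{-5/4}).
\end{equation}
In particular $\|Au\|_2^2\ge(1-\eta)\lambda\|u\|_2^2$, which proves the claim on
singular values.

Fix $S$ with $|S|\le K-1$, and let $v$ be $K$-sparse with $(Hv)_S=0$. Then
$\ip uv_H=0$ for every $u$ supported on $S$. Choose such a $u$ with $Au=P_SAv$. By
\eqref{e:comp},
\[
\|Au\|_2^2=\ip{Au}{Av}\le\eta\|u\|_H\|v\|_H
\le\frac{\eta}{\sqrt{1-\eta}}\|Au\|_2\|v\|_H .
\]
Hence
\begin{equation}\label{e:proj}
\|P_SAv\|_2\le2\eta\|v\|_H .
\end{equation}

\emph{Step 2: pairs of columns.} Write $p^i=p^{i,S}$ for $i\notin S$. We claim that
\begin{equation}\label{e:pair}
|\ip{Ap^i}{Ap^j}|\le3g^{-3}\quad\text{for distinct }i,j\notin S .
\end{equation}
Put $c=\ip{p^i}{p^j}_H/\|p^i\|_H^2$. The vector $p^j-cp^i$ is supported on
$S\cup\{i,j\}$ and has $j$-th entry $1$. It is $H$-orthogonal to $p^i$ and to all
vectors supported on $S$, and hence also to $e_i$. It therefore equals
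$p^{j,S\cup\{i\}}$. Its $i$-th entry is $-c$, so Lemma~\ref{l:tree}(b) and
\eqref{e:pnorm} yield $|\ip{p^i}{p^j}_H|\le2g^{-3}$.

It remains to bound $\lambda(p^i)^\top Fp^j$. Let $\bar p^i,\bar p^j$ be the
truncations given by Lemma~\ref{l:tree}(a). By \eqref{e:pnorm}, their $\ell_1$
norms are at most $(2K^{1/10}/\lambda)^{1/2}$. Thus
\[
\lambda|(\bar p^i)^\top F\bar p^j|\le2K^{1/10-1/3}=o(g^{-3}).
\]
For $K$-sparse $u$ we have $N(u)\le(1+\sqrt{K/k})\|u\|_2\le g\|u\|_2$. So
\eqref{e:F} gives
\[
\lambda|(p^i-\bar p^i)^\top Fp^j|+\lambda|(\bar p^i)^\top F(p^j-\bar p^j)|
\le2\lambda\delta g^2g^{-10}\sqrt{2/\lambda}=o(g^{-3}).
\]
Adding the three estimates proves \eqref{e:pair}.

\emph{Step 3: one iteration.} Let $x\in\cX_g$ have support $\Omega$, and suppose
that OMP has selected $S\subsetneq\Omega$. Put $T=\Omega\setminus S$, $z=x_T$ and
$q=\sum_{i\in T}z_ip^i$. Then $q$ is supported on $\Omega$, $q_T=z$ and
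$(Hq)_S=0$. The current residual is $r=P_S^\perp Az=P_S^\perp Aq$. By
\eqref{e:disp},
\begin{equation}\label{e:z}
\|z\|_1\le\sqrt g\,\|q\|_2\le\sqrt{g/\lambda}\,\|q\|_H=g^{5/4}\|q\|_H .
\end{equation}
By \eqref{e:comp} and \eqref{e:proj},
$\|r\|_2^2\ge(1-\eta-4\eta^2)\|q\|_H^2\ge\|q\|_H^2/2$. As in \cite{WZLLT,WZY}, we
use $\|r\|_2^2=\ip{Az}{r}\le\|z\|_1\max_{i\in T}|\ip{A_i}{r}|$. Together with
\eqref{e:z}, this gives
\begin{equation}\label{e:true}
\max_{i\in T}|\ip{A_i}{r}|\ge\tfrac12g^{-5/4}\|q\|_H>0 .
\end{equation}
Now let $j\notin\Omega$. Since $r$ is orthogonal to the columns in $S$,
\[
\ip{A_j}{r}=\ip{Ap^j}{r}=\ip{Ap^j}{Aq}-\ip{P_SAp^j}{P_SAq}.
\]
Apply \eqref{e:pair} and \eqref{e:z} to the first term, and \eqref{e:proj} and
\eqref{e:pnorm} to the second. We obtain
\begin{equation}\label{e:false}
|\ip{A_j}{r}|\le\big(3g^{-7/4}+4\sqrt2\,\eta^2\big)\|q\|_H=o(g^{-5/4})\|q\|_H .
\end{equation}
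For large $g$, the bound \eqref{e:false} is strictly smaller than \eqref{e:true}.
The indices in $S$ have correlation zero, so OMP selects an index in $T$. By
induction it selects $\Omega$ in $|\Omega|$ iterations. Since $A_\Omega$ has full
column rank, the output is $x$.
\end{IEEEproof}

The comparison \eqref{e:comp} alone would leave an error of order $\eta$ in
\eqref{e:false}, which is too large. The tree structure controls this first-order
error, and only $\eta^2$ remains.

\subsection{Proof of Theorem~\ref{t:gauss}}\label{ss:gauss}

\begin{IEEEproof}
In this proof, estimates of random quantities hold with probability tending to one.
For $\cD_\alpha$ put $\phi=(\alpha+1)/(\alpha-1)$.

Let $z$ be a unit vector with support $T$, and let $\theta=\theta(z)$. Let $\tau$
be the minimizer in \eqref{e:theta}, and put
$w_i=\operatorname{sign}(z_i)(|z_i|-\tau)_+$. Differentiating in $\tau$ shows that
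$\tau=\|w\|_1>0$. Hence $\ip wz=\|w\|_2^2+\tau^2=\theta^2$. For $j\notin T$, the
vectors $u^\pm=(w\pm\tau e_j)/\theta$ therefore satisfy
\begin{equation}\label{e:u}
\|u^\pm\|_2=1,\qquad\|u^\pm\|_1\le2,\qquad\ip{u^\pm}{z}=\theta .
\end{equation}

\emph{Sufficiency.} Let $m\ge(1+\epsilon)m_{\mathrm G}$. Fix $\gamma$ with
$(\artanh\theta_*)/(1+\epsilon)<\gamma<\artanh\theta_*$. Put $\rho=1-e^{-2\gamma}$,
so that $\rho/(2-\rho)=\tanh\gamma$, and put $M=\sqrt\phi+2$. Since $\ln n=o(m)$,
Bernstein's inequality and a union bound show that all entries of $A^\top A-I$ are
uniformly $o(1)$. Hence
\begin{equation}\label{e:coh}
\ip{Au}{Av}=\ip uv+o(1)\quad\text{uniformly for }\|u\|_1,\|v\|_1\le M .
\end{equation}

Fix a small $\kappa>0$, and let $\mathcal V$ be the set of nonzero vectors in
$\kappa\mathbb Z^n$ of $\ell_1$ norm at most $M$. Then
$|\mathcal V|\le(2n+1)^{M/\kappa}$. If $v\in\mathcal V$ and $S$ is a $K$-set
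disjoint from $\supp v$, the direction of $Av$ is uniform and independent of $A_S$.
The tail bound for a $K$-dimensional projection of a uniform unit vector
\cite[Lemma 2.2]{DG} gives, for $\rho>K/m$,
\[
\Prob\big(\|P_SAv\|_2^2\ge\rho\|Av\|_2^2\big)
\le(em/K)^{K/2}(1-\rho)^{(m-K)/2}=e^{-(\gamma-o(1))m},
\]
where we used $K/m\to0$. There are at most $\exp((1+o(1))K\ln(n/K))$ pairs $(S,v)$.
By the choice of $\gamma$, none of these events occurs.

Rounding the entries of any $v$ with $\|v\|_1\le M$ toward zero gives a point of
$\mathcal V\cup\{0\}$ within Euclidean distance $\sqrt{M\kappa}$. A smaller set $S$
can be enlarged to a $K$-set that avoids the support of this point. With
\eqref{e:coh}, we conclude that
\[
\|P_SAv\|_2\le\sqrt\rho\,\|v\|_2+\sqrt{M\kappa}+o(1)
\]
whenever $\|v\|_1\le M$, $|S|\le K$ and $S\cap\supp v=\emptyset$.

Let $x\in\cC$, $S\subsetneq\Omega$ and $j\notin\Omega$. Scale $x$ so that
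$z=x_{\Omega\setminus S}$ is a unit vector. Then $z\in\cC$, so
$\theta\ge\theta_*$ and $\|z\|_1\le\sqrt\phi$. Using $\ip ab\le\|a+b\|_2^2/4$ and
\eqref{e:u}, we find that the residual $r=P_S^\perp Az$ satisfies
\begin{align*}
\ip{Au^\pm}{r}&\ge\theta-\tfrac14\|P_SA(u^\pm+z)\|_2^2-o(1)\\
&\ge\theta-\tfrac12\rho(1+\theta)-O(\sqrt\kappa)-o(1)\\
&=(1-\rho/2)(\theta-\tanh\gamma)-O(\sqrt\kappa)-o(1).
\end{align*}
For small $\kappa$ this is positive for both signs, uniformly in $x,S,j$. Therefore
\[
\tau|\ip{A_j}{r}|<\ip{Aw}{r}\le\tau\max_{i\in\Omega\setminus S}|\ip{A_i}{r}| ,
\]
and every iteration selects a new index of $\Omega$. Any $K$ columns are almost
surely independent, so OMP recovers $x$.

\emph{Necessity.} Let $m\le(1-\epsilon)m_{\mathrm G}$. We may assume $m\ge K$,
since otherwise $A$ is not injective on $\cC$. Fix a unit vector $z\in\cC$, positive
on its support $T=\{1,\dots,s\}$, and a number $\gamma$ such that
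\[
\artanh\theta(z)<\gamma<(\artanh\theta_*)/(1-\epsilon).
\]
Put $j=s+1$, $U=T\cup\{j\}$ and $v=(u^-+z)/\|u^-+z\|_2$. Define
\[
Q=\Big\lceil\max\Big\{\sqrt K,\frac{\gamma m}{\ln(n/K)}\Big\}\Big\rceil,
\qquad D=\lfloor e^{\gamma m/Q}\rfloor .
\]
Then $Q,D\to\infty$ and $Q\ln D=(\gamma+o(1))m$, so $Q$ and $\ln D$ are $o(m)$.
Also $D\le n/K$, and $Q\le(1-c)K$ for a constant $c>0$. Thus $Q+s\le K$, and we can
form $Q$ disjoint groups of $D$ columns outside $U$.

We choose a set $S$ by successive refinement, as in the encoder of \cite{VST}. Start
with $S=\emptyset$. From each group in turn, add the column whose inner product
with $P_S^\perp Av$ is largest in magnitude. Each group is independent of the past.
So the component of the chosen column along $P_S^\perp Av$ has squared length
$(2+o(1))\ln D/m$. Its orthogonal component is independent of the choice and has
squared length $1+o(1)$. With probability $1-o(1)$, one step therefore multiplies
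$\|P_S^\perp Av\|_2^2$ by at most $1-(2-o(1))\ln D/m$. By Markov's inequality this
holds in all but $o(Q)$ steps, and no step increases the norm. At the end,
\begin{equation}\label{e:rho}
1\ge\hat\rho:=\|P_SAv\|_2^2/\|Av\|_2^2\ge1-e^{-2\gamma}-o(1).
\end{equation}

Let $v'$ be a unit vector supported on $U$ and orthogonal to $v$. Then $Av'$ is
independent of $P_S$, so $\mathbb E\|P_SAv'\|_2^2\le Q/m\to0$. Since $|U|$ is fixed,
it follows that $A_U^\top P_S^\perp A_U=I-\hat\rho\,vv^\top+o(1)$. As
$\ip vz\,v=(u^-+z)/2$, the correlations with $r=P_S^\perp Az$ are
\[
\ip{A_j}{r}=b\tau+o(1),\qquad\ip{A_i}{r}=az_i-bw_i+o(1)\quad(i\in T),
\]
where $a=1-\hat\rho/2\ge1/2$ and $b=\hat\rho/(2\theta)$. By \eqref{e:rho},
$b/a\ge(\tanh\gamma)/\theta-o(1)$, so $b-a$ is bounded below by a positive constant.
Using $0\le w_i\le\tau$ and $z_i-w_i\le\tau$, we get
\[
-b\tau+z_i/2\le az_i-bw_i\le a\tau .
\]
Hence $|\ip{A_j}{r}|>\max_{i\in T}|\ip{A_i}{r}|$.

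If OMP recovered all of $\cC$, Lemma~\ref{l:prefix} would give a signal in $\cC$
with support $S\cup T$ whose residual after $Q$ iterations is $r$. The next
iteration would select an index outside $S\cup T$, a contradiction.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{s:con}

For fixed $\alpha>1$ and $n/K=(\ln K)^{o(1)}$, the count $(1+o(1))K$ of \cite{WZY}
can be achieved for all $\alpha$-strongly-decaying signals at once, with no change
to OMP. When also $n/K\to\infty$, Gaussian matrices cannot do this, and we have
determined the number of rows they need.

The construction relies on the absence of short cycles. It gives no improvement in
order when $n\ge K^{1+c}$ for a fixed $c>0$, and it covers only disparities that are
at most logarithmic in $K$. We do not know whether $O(K)$ rows suffice for
$\cD_\alpha$ when $n=K^2$. It would also be useful to have a deterministic
construction, and one that is effective at practical dimensions.

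\appendices

\section{Proof of Lemma~\ref{l:theta}}\label{a:theta}
\begin{IEEEproof}
Let $\|z\|_2=1$, let $\tau$ be the minimizer in \eqref{e:theta}, and put
$w_i=(|z_i|-\tau)_+$. If $\|z\|_1^2\le\phi$, then
\[
1\le\sum_i|z_i|(w_i+\tau)\le\|w\|_2+\tau\sqrt\phi\le\theta(z)\sqrt{1+\phi}.
\]
A vector with $\phi$ equal nonzero entries attains equality.

For any unit vector, $\|z\|_\infty^2/2\le\theta(z)^2\le\|z\|_\infty^2$. The lower
bound keeps only the largest entry in \eqref{e:theta}, and the upper bound takes
$\tau=\|z\|_\infty$. If $z$ is $\alpha$-strongly decaying with $\alpha\ge2$, then
$\tau=\|z\|_\infty/2$ attains the lower bound. The infimum of $\|z\|_\infty^2$ over
$\alpha$-strongly-decaying unit vectors is $1-\alpha^{-2}$. Finally,
$\theta(e_1)^2=1/2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:sparse}}\label{a:sparse}
\begin{IEEEproof}
Put $m_1=K+t\le n$, $\beta=g^8/K$ and $d=\beta m_1\ge g^8$. Let $X$ be an
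$m_1\times2n$ matrix with independent entries, equal to $1$ and $-1$ with
probability $\beta/2$ each and to $0$ otherwise. Call a column \emph{good} if its
degree lies in $[d/2,2d]$ and it satisfies (b) in the graph of $X$.

\emph{Most columns are good.} By Chebyshev's inequality, the degree condition fails
with probability at most $4/d$. Put $R=4h+3$ and $\Delta=2n\beta\le g^8e^L$. The
expected number of paths of length $l$ from a given column is at most $\Delta^l$.
Since $R\ln g=o(g)$ and $\ln K=gL$, we have $R^2\Delta^{2R}=K^{o(1)}$. By Markov's
inequality, the ball of radius $R$ has more than $K^{1/10}$ vertices with
probability $o(1)$.

If this ball contains a cycle, there is a path of length $l\le2R$ from the column,
together with a further edge from its last vertex to an earlier one. The expected
number of these configurations is at most
$\sum_{l\le2R}l\beta\Delta^l=K^{-1+o(1)}$. So each column is good with probability
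$1-o(1)$. By Markov's inequality, at least $n$ columns are good with probability
$1-o(1)$.

\emph{Vectors on which $X$ is small.} We show that, with probability $1-o(1)$, every
$K$-sparse $x$ supported on good columns satisfies
\begin{equation}\label{e:X}
\|x\|_1\le\max\big\{\sqrt k\,\|x\|_2,\ \sigma^{-1}\sqrt{K/d}\,\|Xx\|_2\big\}.
\end{equation}
Suppose that $x$ violates \eqref{e:X}, and scale it so that $\|x\|_1=K$. Then
$\|x\|_2<K/\sqrt k$ and $\|Xx\|_2<\sigma\sqrt{dK}$. Round the entries of $x$
independently and without bias to adjacent multiples of $\sigma$, leaving zeros
unchanged. For the resulting vector $u$, the expectation of $\|X(u-x)\|_2^2$ over
the rounding is at most $2dK\sigma^2/4$. Hence some $K$-sparse
$u\in\sigma\mathbb Z^{2n}$ satisfies
\begin{equation}\label{e:net}
K/2\le\|u\|_1\le2K,\qquad\|u\|_2\le2K/\sqrt k,
\end{equation}
and $\|Xu\|_2^2\le4\sigma^2dK=m_1\omega^2$, where $\omega=2\sigma g^4$. The number
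of $K$-sparse points of $\sigma\mathbb Z^{2n}$ that satisfy \eqref{e:net} is at most
\begin{equation}\label{e:count}
\binom{2n}{K}2^K\binom{\lfloor2K/\sigma\rfloor+K}{K}\le(2e^L)^K(6e/\sigma)^K .
\end{equation}

Fix one such point $u$, and let $J=\{i:|u_i|\le16K/k\}$. By \eqref{e:net},
$\|u-u_J\|_1\le k\|u\|_2^2/(16K)\le K/4$. So $\|u_J\|_1\ge K/4$ and
$\|u_J\|_2\ge\sqrt K/4$. For each row $a$, the sum $\sum_{i\in J}X_{ai}u_i$ has
standard deviation $\nu=\sqrt\beta\,\|u_J\|_2\ge g^4/4$. By the Berry--Esseen
theorem, its distribution function differs from that of $\mathcal N(0,\nu^2)$ by
$O(\|u_J\|_\infty/\nu)=O(g^{13/10-4})$, which is at most $\sigma$. Conditioning on
the entries outside $J$, we obtain for $s\ge0$
\[
\Prob\big(|(Xu)_a|\le s\omega\big)\le s\omega/\nu+2\sigma\le(8s+2)\sigma .
\]
Consequently
\[
\mathbb E\,e^{-(Xu)_a^2/\omega^2}\le\int_0^\infty2se^{-s^2}(8s+2)\sigma\,ds
\le10\sigma .
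\]
The rows are independent, so Markov's inequality gives
$\Prob(\|Xu\|_2^2\le m_1\omega^2)\le(10e\sigma)^{m_1}\le(28\sigma)^{K+t}$. Multiply
this by \eqref{e:count}, and use $336e<e^7$ and $28\sigma\le g^{-1/11}$. The
probability that \eqref{e:X} fails for some $x$ is at most
\[
e^{(7+L)K}g^{-t/11}\le e^{8KL-9KL}=o(1).
\]

\emph{Definition of $B$.} Keep $n$ good columns of $X$ and normalize them. Property
(a) holds because the degrees are at least $d/2$. Property (b) is preserved when
columns are deleted. For (c), apply \eqref{e:X} to the vector with entries
$x_i\sqrt{d/d_i}$, where $d_i\in[d/2,2d]$ is the degree of column $i$. This gives
\[
\|x\|_1\le2\max\big\{\sqrt k\,\|x\|_2,\ \sigma^{-1}\sqrt K\,\|Bx\|_2\big\}.
\]
Multiplying by $\sqrt{\lambda/k}$ and using $k\ge\lambda K/\sigma^2$ proves (c).
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:dense}}\label{a:dense}
\begin{IEEEproof}
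Let $\Psi$ have independent entries $\pm t^{-1/2}$ with equal probabilities. Then
$F$ has zero diagonal. By Hoeffding's inequality, the entrywise bound fails with
probability at most $2n^2\exp(-tK^{-2/3}/2)=o(1)$.

By \cite[Theorem 9.2]{FouR}, the restricted isometry constant of order $s$ of $\Psi$
is at most $\delta$, with probability at least $1-\zeta$, provided that
$t\ge C\delta^{-2}(s\ln(en/s)+\ln(2/\zeta))$. Here $C$ is absolute. Take $s=2k$ and
$\zeta=e^{-k}$. Since $\ln(en/k)\le L+2\ln g=O(L\ln g)$, we may take
\[
\delta^2=O\big(k\ln(en/k)/t\big)=O(g^{-13/10}\ln^2g).
\]
Then $|u^\top Fv|\le\delta\|u\|_2\|v\|_2$ for $k$-sparse $u$ and $v$. Split a general
vector $u$ into blocks of $k$ entries in order of decreasing magnitude. Each block
after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the
preceding block. So the Euclidean norms of the blocks sum to at most $N(u)$, and
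\eqref{e:F} follows by bilinearity.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:tree}}\label{a:tree}
\begin{IEEEproof}
Put $w=Bp$. To the edge between row $a$ and column $i$, assign the number
$f_{ai}=w_aB_{ai}p_i$. Each row satisfies $\sum_if_{ai}=w_a^2$. Each column $i\ne j$
satisfies $\sum_af_{ai}=-\lambda p_i^2$, because either $(Hp)_i=0$ or $p_i=0$.

For a set $W$ of vertices with $j\notin W$, define its energy by
\[
E(W)=\sum_{\text{rows }a\in W}w_a^2+\lambda\sum_{\text{columns }i\in W}p_i^2 .
\]
When the two identities are substituted here, the edges inside $W$ cancel. Hence
\begin{equation}\label{e:flux}
E(W)\le\sum_{\text{edges }(a,i)\text{ with exactly one end in }W}|f_{ai}| .
\end{equation}

\emph{(a)} Let $V_l$ be the set of vertices at distance $l$ from $j$. It consists of
columns for even $l$ and of rows for odd $l$. Let $E_l$ be the energy of the
complement of $V_0\cup\dots\cup V_{2l}$. The sequence $E_l$ is nonincreasing, and
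$E_0\le2$ by \eqref{e:pnorm}. Let $\Gamma_l$ be the sum of $|f_{ai}|$ over the edges
between $V_{2l}$ and $V_{2l+1}$. By \eqref{e:flux}, $E_l\le\Gamma_l$.

Let $1\le l\le2h+1$. By the tree property, each row of $V_{2l+1}$ has exactly one
neighbor in $V_{2l}$. Since the columns have unit norm, the Cauchy--Schwarz
inequality gives $\Gamma_l\le\|w_{V_{2l+1}}\|_2\|p_{V_{2l}}\|_2$. Therefore
\begin{equation}\label{e:decay}
2\sqrt\lambda\,E_{l+1}\le2\sqrt\lambda\,\Gamma_l
\le\|w_{V_{2l+1}}\|_2^2+\lambda\|p_{V_{2l}}\|_2^2\le E_{l-1}-E_{l+1}.
\end{equation}
Using this for $l=1,3,\dots,2h-1$, and noting that $h\sqrt\lambda\ge g^{1/20}$, we
get
\[
E_{2h}\le2(1+2\sqrt\lambda)^{-h}\le2\exp(-g^{1/20})=:\xi .
\]
Let $J$ be the set of columns within distance $4h$ of $j$. Then $|J|\le K^{1/10}$
and $\|p-p_J\|_2\le\sqrt{\xi/\lambda}\le g^{-10}$.

\emph{(b)} By (a), we may assume that $i\in J$. Root the tree at $j$, and let $a$ be
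the row adjacent to $j$ on the path to $i$. Let $W$ consist of $a$ and its
descendants within distance $4h+2$ of $j$. Apart from $(a,j)$, every edge with
exactly one end in $W$ joins $V_{4h+2}$ to $V_{4h+3}$. Since $p_j=1$ and
$w_a^2\le E(W)$, \eqref{e:flux} gives
\[
E(W)\le|w_aB_{aj}|+\Gamma_{2h+1}\le\tfrac12E(W)+\tfrac12B_{aj}^2+\Gamma_{2h+1}.
\]
By \eqref{e:decay}, $2\Gamma_{2h+1}\le\xi/\sqrt\lambda$. Thus
$\lambda p_i^2\le E(W)\le2g^{-8}+\xi/\sqrt\lambda\le3g^{-8}$, and so
$p_i^2\le3g^{-13/2}\le g^{-6}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:prefix}}\label{a:prefix}
\begin{IEEEproof}
We use induction on $|S|$, for all $z$ simultaneously. If $S$ is empty, take $x=z$.
Otherwise write $S=S'\cup\{i\}$ with $i\notin S'$. The hypothesis for $(S',e_i)$
gives a signal in $\cC$ with support $S$ whose residual after $|S'|$ iterations is
$P_{S'}^\perp A_i$. This signal is recovered however ties are broken. So $i$ is the
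unique index $l$ that maximizes $|\ip{A_l}{P_{S'}^\perp A_i}|$.

Put $z'=\Lambda e_i+z$. For large $\Lambda$ we have $z'\in\cC$, and by continuity $i$
is also the unique maximizer of $|\ip{A_l}{P_{S'}^\perp Az'}|$. The hypothesis for
$(S',z')$ now gives the required signal.
\end{IEEEproof}

\end{document}
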